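# Poisson hyperplane limits for change-sets and other non-regular models

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider Poisson processes and i.i.d. samples whose intensity or density $f_\theta$ depends on a parameter $\theta\in\mathbb R^k$. We prove that, at almost every $\theta$ at which $\|f_{\theta+h}-f_\theta\|_1=O(|h|)$, the experiments localized on the scale $1/n$ converge. The limit consists in observing a Poisson process of marked hyperplanes in $\mathbb R^k$. Nothing is assumed about the discontinuities of $f_\theta$, and the bound $O(|h|)$ cannot be relaxed by any factor tending to infinity. For the change-set problem with positive intensities and an arbitrary $k$-parameter family of Borel sets, contiguity on this scale therefore forces such a limit almost everywhere. For Lipschitz families we also prove a version that is uniform over all models. If such a family is identifiable and its limit is non-degenerate, we obtain, again almost everywhere, the limit law and efficiency of posterior means and the asymptotic exactness of credible intervals.

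**Keywords** Change-set problem · Poisson point process · Limit experiment · Differentiation of sets · Surface area measure · Bayes estimator

## 1 Introduction

Suppose that a Poisson process $\Psi_n$ is observed in a bounded window $\mathcal X\subset\mathbb R^d$. Its intensity equals $nc_-$ on an unknown set and $nc_+$ on the complement, where $c_+,c_-\ge0$ are distinct. The unknown *change-set* belongs to a family of Borel sets $K_\theta$, with $\theta$ in an open set $U\subset\mathbb R^k$.

Khmaladze and Weil (2008) called for a local theory of the likelihood that would do for sets what local asymptotic normality does for regular parameters. For a convex body $K$ they magnified a thin shell around $\partial K$ and found a Poisson limit on the normal cylinder of $K$. To deduce a limit for the likelihood, one also needs the magnified images of $K_{\theta+\varepsilon h}\triangle K_\theta$ to converge. This led to the differentiation of sets (Khmaladze, 2007; Einmahl and Khmaladze, 2011; Khmaladze and Weil, 2014), where such convergence is assumed or verified for the family at hand. Two questions remain: for which families is there a local limit, and which limits can occur?

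We answer both questions on the scale $1/n$ and for almost every $\theta$. The answer is not specific to sets. Let $f_\theta\ge0$, $\theta\in U$, be integrable functions on a $\sigma$-finite measure space $(\mathcal X,\mu)$. We observe a Poisson process with intensity $nf_\theta$ or, if the $f_\theta$ are probability densities, a sample of size $n$. Our main result (Theorems 2 and 3) is that the experiments with parameter $\theta+h/n$ converge at almost every $\theta$ satisfying

$$\|f_{\theta+h}-f_\theta\|_1=O(|h|),\qquad h\to0. \tag{1}$$

In the limit one observes a Poisson process on $\mathbb R\times S^{k-1}\times[0,\infty)$ with intensity measure

$$\big(b+\mathbf 1\{t<\langle u,h\rangle\}\big)\,\mathrm dt\,J(\mathrm d(u,b)), \tag{2}$$

where $J=J_\theta$ is a finite measure. A point $(t,u,b)$ represents the hyperplane $\langle u,\cdot\rangle=t$, across which the likelihood is multiplied by $(b+1)/b$. The measure $J$ takes the place of the Fisher information. It may be zero, as it is for smooth families.

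Thus the limit process lives on a cylinder attached to the parameter space, and the boundaries $\partial K_\theta$ play no role. For change-sets with $c_\pm>0$, condition (1) is equivalent to contiguity (Corollary 2). Convex bodies nevertheless return in the answer. If $k\ge2$ and the sets have equal volumes, every non-degenerate limit is the limit of the problem of locating a convex body in $\mathbb R^k$.

Section 2 contains the definitions and a geometric inequality on which the proofs rest. Section 3 gives the differentiation theorem and its form for sets. In Sect. 4 we pass to experiments. We also show there that, for a Lipschitz family, the approximation can fail on average for only a bounded number of dyadic ranges of $n$. The bound does not depend on the model. Section 5 adds regular parameters, such as unknown intensities, and treats Bayes estimators.

The results concern finite-dimensional families, so they do not cover the class of all convex bodies. An exceptional null set is unavoidable, as the intervals $K_\theta=[0,F(\theta)]$ with $F$ Lipschitz show. We prove no limit theorem for the maximum likelihood estimator, which can be inconsistent in this generality (Sect. 5).

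Poisson limits for discontinuous densities have a long history; see Rubin (1961), Ermakov (1977), Ibragimov and Has'minskii (1981, Chap. V), Pflug (1983), Hirano and Porter (2003) and Chernozhukov and Hong (2004). Poisson hyperplanes occur in change-plane regression (Kang et al., 2022) and for affine images of a convex body (Kabluchko et al., 2022). These works prescribe the structure of the discontinuities and obtain a limit at a given parameter. Here the structure is a conclusion. Our model is the theorem of Le Cam (1970), by which a Lipschitz condition in the Hellinger metric gives local asymptotic normality almost everywhere.

On the analytic side, Lipschitz maps into $L^1$ need not be differentiable anywhere. Kirchheim (1994) differentiated the distances induced by a Lipschitz map. The closest work is that of Cheeger and Kleiner (2010), who used sets of finite perimeter to approximate induced $L^1$-distances by superpositions of half-spaces. Cheeger et al. (2011) gave a quantitative version on the Heisenberg group. Distances, however, do not determine an experiment. They do not see the marks $b$ or the odd part of $J$, and they do not distinguish jumps from smooth variation. We need the joint behaviour of all the functions $f_{\theta+\varepsilon h}$. For translates of one set of finite perimeter, the corresponding formula for finite unions is due to Kiderlen and Rataj (2018).

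Our proof borrows two known ideas. One is De Giorgi's observation that a gradient of constant direction forces a half-space (see Ambrosio et al., 2000). The other is the telescoping over scales used in quantitative differentiation. The new step is to wind the values of $f_\theta$ onto a spiral. A single averaged gradient then records both the direction and the relative size of a jump.

## 2 Basic definitions from geometry

Let $B$ be the open unit ball in $\mathbb R^k$, $k\ge1$, and let $\mu_k$ denote Lebesgue measure. Put $M=S^{k-1}\times[0,\infty)$ and $\bar M=S^{k-1}\times[0,\infty]$. With $(t,u,b)\in\mathbb R\times M$ we associate the step function

$$g_{t,u,b}(h)=b+\mathbf 1\{t<\langle u,h\rangle\}.$$

"Homogeneous" will always mean positively homogeneous of degree one.

For $y\in[0,\infty)^{r+1}$, $r\ge1$, let $\operatorname{osc}y=\max y_i-\min y_i$. A *test function* is a continuous homogeneous function $\Phi$ on this orthant which vanishes on the diagonal and satisfies $\Phi(y)=o(\operatorname{osc}y)$ as $y\to(1,\dots,1)$. Through $\Phi/\operatorname{osc}$, test functions correspond to the continuous functions on the unit simplex that vanish at its centre. For each $r$ they therefore form a separable space under $\|\Phi\|=\sup|\Phi|/\operatorname{osc}$, and the Lipschitz test functions are dense.

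For $\mathbf h=(h_0,\dots,h_r)$ and a finite measure $J$ on $M$, put

$$I^\Phi_\varepsilon(\theta;\mathbf h)=\frac1\varepsilon\int\Phi(f_{\theta+\varepsilon h_0},\dots,f_{\theta+\varepsilon h_r})\,\mathrm d\mu,$$

$$I^\Phi_J(\mathbf h)=\int_M\int_{\mathbb R}\Phi\big(g_{t,u,b}(h_0),\dots,g_{t,u,b}(h_r)\big)\,\mathrm dt\,J(\mathrm d(u,b)).$$

The inner integral is bounded by $\|\Phi\|\max|h_i-h_j|$. If we give it the value $0$ at $b=\infty$, it is jointly continuous in $\mathbf h$ and $(u,b)\in\bar M$. So we may allow measures on $\bar M$, and their mass at $b=\infty$ is ignored. For $s>0$ we have

$$I^\Phi_\varepsilon(\theta;s\mathbf h)=sI^\Phi_{s\varepsilon}(\theta;\mathbf h),\qquad I^\Phi_J(s\mathbf h)=sI^\Phi_J(\mathbf h). \tag{3}$$

We call the family *jump differentiable* at $\theta$, with *jump measure* $J$, if $I^\Phi_\varepsilon(\theta;\mathbf h)\to I^\Phi_J(\mathbf h)$ as $\varepsilon\downarrow0$, locally uniformly in $\mathbf h$, for every test function $\Phi$.

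The spiral mentioned in the Introduction is the curve

$$\sigma(y)=\big(y^{1+\mathrm i\omega}\big)_{\omega\in\{0,\,1,\,2,\,\sqrt2,\,2\sqrt2\}}\in\mathbb R\times\mathbb C^4,\qquad y\ge0,$$

with $\sigma(0)=0$. It is Lipschitz, its first coordinate is $y$, and $|\sigma''(y)|\le C/y$. Moreover $\sigma(sy)=sO_s\sigma(y)$ for a diagonal unitary matrix $O_s$.

**Lemma 1** *There is a continuous function $\beta:\mathbb R\times\mathbb C^4\to[0,\infty]$, depending only on the moduli of the coordinates, such that*

$$\beta\Big(\frac{\sigma(p)-\sigma(q)}{p-q}\Big)=\frac q{p-q}\quad(0\le q<p),\qquad \beta(\sigma'(y))=\infty\quad(y>0).$$

*Proof* Let $s=\frac12\ln(p/q)$. The $\omega$-coordinate of the difference quotient has squared modulus $1+a_\omega(s)$, where

$$a_\omega(s)=\frac{\sin^2(\omega s)}{\sinh^2s},\qquad a_\omega(\infty)=0.$$

The derivative corresponds to $a_\omega(0)=\omega^2$.

The continuous map $s\mapsto(a_\omega(s))_\omega$ is injective on $[0,\infty]$. Indeed, $a_1=1$ only at $s=0$, and $a_1=a_{\sqrt2}=0$ only at $s=\infty$. Otherwise $a_\omega\ne0$ for $\omega=1$ or $\omega=\sqrt2$. Then $a_{2\omega}/a_\omega=4\cos^2(\omega s)$ determines $\sin^2(\omega s)$, and hence $\sinh s$.

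By compactness, $q/(p-q)=1/(\mathrm e^{2s}-1)$ is a continuous function on the image of this map. Extend it by Tietze's theorem. □

Let $\mathbb M$ be the Euclidean space of real-linear maps from $\mathbb R^k$ to $\mathbb R\times\mathbb C^4$, written as matrices. If $A\in\mathbb M$ has first row $a=a(A)\ne0$, put

$$u(A)=a/|a|,\qquad b(A)=\beta\big(Au(A)/|a|\big).$$

Next we choose a smoothing kernel. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $B$, and let $W_m=\sum_{i\le m}2^{-i}\xi_i$ for $m\le\infty$. The density $\phi$ of $W_\infty$ is radial, positive on $B$ and zero elsewhere. The characteristic function of $\xi_1$ is $O(|t|^{-1})$. By Fourier inversion, $\phi$ is therefore smooth and the densities $\rho_m$ of $W_m$ converge to $\phi$ in $C^1$. With $\phi_m=2^{mk}\phi(2^m\cdot)$ we have $\phi=\rho_m*\phi_m$.

For $0\le g\in L^1(B)$ and $|z|\le1-2^{-m}$, let

$$v_m(z)=\nabla\big(\phi_m*\sigma(g)\big)(z)\in\mathbb M.$$

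Then $\mathbb Ev_m(W_m)=v_0(0)$, so the *excess*

$$\operatorname{ex}_m(g)=\mathbb E|v_m(W_m)|-|v_0(0)|$$

is non-negative. We also use the seminorm

$$[g]=\int_B\int_B\frac{|g(y)-g(z)|}{|y-z|^{k+1/2}}\,\mathrm dy\,\mathrm dz.$$

The functions with mean zero and $[g]\le1$ form a relatively compact subset of $L^1(B)$ (Di Nezza et al., 2012, Theorem 7.1).

Fix a Lipschitz test function $\Phi$ and balls $B_0,\dots,B_r\subset\frac12B$. Let $G(g)$ be the average of $\Phi(g(y_0),\dots,g(y_r))$ over $B_0\times\dots\times B_r$. The functional $G$ is $L^1$-continuous, and $|G(g)|\le C[g]$. The function $G(g_{t,u,b})$ vanishes for $|t|\ge\frac12$ and extends continuously by $0$ to $b=\infty$.

Let $\alpha(t)$ be the integral of $\phi^2$ over a hyperplane at distance $|t|$ from the origin. For $z\in\bar B$ and $A\in\mathbb M$, define

$$R(z,A)=|a|\,\phi(z)\,\frac{G(g_{\langle u,z\rangle,u,b})}{\alpha(\langle u,z\rangle)},$$

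where $a,u,b$ belong to $A$. We put $R=0$ if $a=0$ or $|\langle u,z\rangle|\ge\frac12$. The function $R$ is continuous, homogeneous in $A$, and zero for $z\in\partial B$. By Fubini's theorem,

$$\mathbb ER(W_\infty,A)=|a|\int_{\mathbb R}G(g_{t,u,b})\,\mathrm dt. \tag{4}$$

The next inequality says that the non-local functional $G$ can be computed from gradients, up to an error controlled by the excess.

**Lemma 2** *Let $\eta>0$. For all sufficiently large $m$ and all $0\le g\in L^1(B)$,*

$$\big|G(g)-\mathbb ER(W_m,v_m(W_m))\big|\le\eta[g]+m\operatorname{ex}_m(g). \tag{5}$$

*Proof* Suppose that (5) fails for functions $g_m$, with $m\to\infty$ along a subsequence. We pass to further subsequences without mention. All terms in (5) are homogeneous in $g$ and vanish for constants, so we may assume $[g_m]=1$. We shall show that the left-hand side tends to $0$, which is a contradiction.

Let $\bar g_m$ be the mean of $g_m$. By compactness, $g_m-\bar g_m\to\tilde g$ in $L^1(B)$. Put $w_m=\sigma(g_m)-\sigma(\bar g_m)$. There are two cases.

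(a) The means converge to some $\bar g<\infty$. Then $g_m\to g=\bar g+\tilde g$ and $w_m\to w=\sigma(g)-\sigma(\bar g)$ in $L^1(B)$. Also $G(g_m)\to G(g)$.

(b) The means tend to $\infty$, and $\sigma'(\bar g_m)\to e$, where $\beta(e)=\infty$. The bound on $\sigma''$ and the uniform integrability of $g_m-\bar g_m$ give $w_m\to w=e\tilde g$ in $L^1(B)$. Since $|\Phi|\le\|\Phi\|\operatorname{osc}$, and $\Phi=o(\operatorname{osc})$ near the diagonal, uniform integrability also gives $G(g_m)\to0$.

In both cases the sequences $G(g_m)$ and $v_0(0)$ converge. Since $|R(z,A)|\le C|A|$, the failure of (5) yields

$$m\operatorname{ex}_m(g_m)\le C+C\operatorname{ex}_m(g_m).$$

Hence $\operatorname{ex}_m(g_m)\to0$. It follows that there is a matrix $A$ of norm one with

$$\mathbb E\big|v_m(W_m)-|v_m(W_m)|A\big|\to0. \tag{6}$$

If $v_0(0)\to0$, any $A$ will do. Otherwise let $A$ be the limit of $A_m=v_0(0)/|v_0(0)|$. We have

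$$\big|v-|v|A_m\big|^2=2|v|\big(|v|-\langle v,A_m\rangle\big).$$

For $v=v_m(W_m)$ the last factor has expectation $\operatorname{ex}_m(g_m)$, so (6) follows from the Cauchy–Schwarz inequality.

Let $\lambda$ be a weak limit on $\bar B$ of the measures $|v_m(z)|\rho_m(z)\,\mathrm dz$. By (6) and the uniform continuity of $R$ for $|A|=1$,

$$\mathbb ER(W_m,v_m(W_m))\to\int_BR(z,A)\,\lambda(\mathrm dz). \tag{7}$$

For $\chi\in C_c^\infty(B)$,

$$\int\chi\rho_mv_m=-\int(\phi_m*w_m)\otimes\nabla(\chi\rho_m)\to-\int w\otimes\nabla(\chi\phi).$$

Together with (6), this gives $\nabla w=A\lambda'$ in $B$ in the sense of distributions, where $\lambda'=\lambda/\phi$.

If $\lambda(B)=0$, then $w$ is constant and both terms on the left of (5) tend to $0$. So let $\lambda(B)>0$, and write $a=a(A)$. In case (b) we get $A=e\otimes a$. Thus $b(A)=\infty$ and $R(\cdot,A)=0$, and again both terms tend to $0$.

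In case (a) the first coordinate gives $\nabla g=a\lambda'$. Here $a\ne0$, since otherwise $g$ and $w$ would be constant. Therefore $g$ is a non-constant, non-decreasing function of $\langle u,\cdot\rangle$, where $u=a/|a|$. Then $w$ also depends only on $\langle u,\cdot\rangle$, so $A=e\otimes a$ with $e=Au/|a|$. Consequently $\sigma(g)-eg$ is constant.

By Lemma 1, any two essential values $q<p$ of $g$ now satisfy $q/(p-q)=\beta(e)=b(A)$. This excludes three distinct values. Hence $g=(p-q)g_{t,u,b(A)}$ for some $|t|<1$. On $B$, the measure $|a|\lambda$ is then $(p-q)\phi$ times the surface measure of the hyperplane $\langle u,\cdot\rangle=t$. By the definition of $R$, the limit in (7) equals $(p-q)G(g_{t,u,b(A)})=G(g)$. This is also the limit of $G(g_m)$. □

## 3 Differentiation of Lipschitz families

We first assume that

$$\|f_\theta-f_\vartheta\|_1\le L|\theta-\vartheta|,\qquad\theta,\vartheta\in\mathbb R^k. \tag{8}$$

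Choose a jointly measurable version $f(\theta,x)$. It is locally integrable in $\theta$ for almost every $x$. For $j\ge0$, let

$$V_j(\theta,x)=\nabla\big(\phi_j*\sigma(f(\cdot,x))\big)(\theta).$$

Since $\sigma$ is Lipschitz and $\int\nabla\phi_j=0$, there is $C=C(k,L)$ such that

$$\|V_j(\theta,\cdot)\|_1\le C,\qquad\|V_j(\theta,\cdot)-V_j(\vartheta,\cdot)\|_1\le C2^j|\theta-\vartheta|. \tag{9}$$

We define $J_{\theta,j}$ as the image of the measure $|a(V_j(\theta,x))|\,\mu(\mathrm dx)$ under the map

$$x\mapsto\big(u(V_j(\theta,x)),\,b(V_j(\theta,x))\big).$$

It is a measure on $\bar M$ of mass at most $C$.

For a continuous homogeneous function $\psi$ on $\mathbb M$, put

$$Y_j^\psi(\theta)=\int\psi(V_j(\theta,x))\,\mu(\mathrm dx),\qquad d_j^{\psi,m}(\theta)=\mathbb E\big[Y^\psi_{j+m}(\theta+2^{-j}W_m)-Y^\psi_j(\theta)\big]^2 .$$

We call $\psi$ a *gauge* if it is also convex and non-negative. Differences of gauges are dense among all $\psi$ in the supremum norm on the unit sphere. Indeed, if $\psi$ is smooth on the sphere, then $\psi+s|\cdot|$ is a gauge for large $s$.

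**Lemma 3** *Assume (8). For every gauge $\psi$, every $m\ge1$ and every unit cube $Q$,*

$$\sum_{j\ge0}\int_Qd_j^{\psi,m}\,\mathrm d\mu_k\le C(k,L,\psi,m). \tag{10}$$

*For almost every $\theta$, the measures $J_{\theta,j}$ converge weakly as $j\to\infty$.*

*Proof* Write $Y_j=Y_j^\psi$. We have $V_j(\theta,x)=\mathbb EV_{j+m}(\theta+2^{-j}W_m,x)$, so Jensen's inequality gives

$$0\le Y_j(\theta)\le\mathbb EY_{j+m}(\theta+2^{-j}W_m). \tag{11}$$

Expanding the square, we obtain

$$d_j^{\psi,m}(\theta)\le\mathbb EY_{j+m}^2(\theta+2^{-j}W_m)-Y_j^2(\theta).$$

The $Y_j$ are uniformly bounded by (9). The integral of $d_j^{\psi,m}$ over $Q$ is therefore at most $\int_Q(Y_{j+m}^2-Y_j^2)+C2^{-j}$. Summation gives (10).

In particular, $d_j^{\psi,1}(\theta)\to0$ for almost every $\theta$. By (9), the functions $z\mapsto Y_{j+1}(\theta+2^{-j-1}z)$ have a common Lipschitz constant. For these $\theta$ it follows that

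$$\sup_{|z|\le1}\big|Y_{j+1}(\theta+2^{-j-1}z)-Y_j(\theta)\big|\to0. \tag{12}$$

Let $X_j=X_0+W_j$, with $X_0$ standard normal and independent of the $\xi_i$. By (11), $Y_j(X_j)$ is a bounded submartingale, so it converges almost surely. Since $|X_{j+1}-X_\infty|\le2^{-j-1}$, (12) shows that $Y_j(X_\infty)$ converges almost surely. The density of $X_\infty$ is positive, so $Y_j$ converges almost everywhere.

Using a countable dense set of differences of gauges, we find that outside one null set $Y_j^\psi(\theta)$ converges for all continuous homogeneous $\psi$. It remains to take $\psi(A)=|a(A)|\,\chi(u(A),b(A))$ with $\chi\in C(\bar M)$. □

For a test function $\Phi$, let

$$e_j^\Phi(\theta)=\sup_{|h_0|,\dots,|h_r|\le1/4}\big|I^\Phi_{2^{-j}}(\theta;\mathbf h)-I^\Phi_{J_{\theta,j}}(\mathbf h)\big|.$$

Note that the approximating measure $J_{\theta,j}$ does not depend on $\Phi$.

**Theorem 1** *For every test function $\Phi$ and every $\delta>0$ there is a finite $N=N(k,L,\Phi,\delta)$ such that, for all families satisfying (8) and all unit cubes $Q$,*

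$$\sum_{j\ge0}\mu_k\{\theta\in Q:e_j^\Phi(\theta)>\delta\}\le N.$$

*Proof* Both terms in $e_j^\Phi$ are bounded by $C\|\Phi\|$, so we may assume that $\Phi$ is Lipschitz. Both are then Lipschitz in $\mathbf h$, with constants depending only on $k,L,\Phi$. We average over small balls around the points of a fine net. This gives finitely many functionals $G$ as in Sect. 2, independent of the family, such that $e_j^\Phi\le\delta/2+\max_G|e_j^G|$, where

$$e_j^G(\theta)=2^j\int G\big(f(\theta+2^{-j}\cdot,x)\big)\,\mu(\mathrm dx)-\mathbb E\int R\big(W_\infty,V_j(\theta,x)\big)\,\mu(\mathrm dx).$$

Here we have used (4) for the second term.

Fix $G$ and $\eta>0$. Choose $m$ so large that (5) holds and $|R(W_m,A)-R(W_\infty,A)|\le\eta|A|$. By compactness there is a finite set $\mathcal G$ of gauges, containing the norm, such that every $R(z,\cdot)$ is within $\eta|\cdot|$ of a difference of two members of $\mathcal G$.

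Apply (5) to $g=f(\theta+2^{-j}\cdot,x)$. For this function,

$$v_m(z)=2^{-j}V_{j+m}(\theta+2^{-j}z,x),\qquad\int[g]\,\mathrm d\mu\le C2^{-j},$$

the latter by (8) and Fubini's theorem. Multiply (5) by $2^j$ and integrate over $x$. The excess contributes at most $m\,d_j^{|\cdot|,m}(\theta)^{1/2}$.

In the term containing $R$, we now replace $V_{j+m}(\theta+2^{-j}W_m,x)$ by $V_j(\theta,x)$, using the approximation by $\mathcal G$. We then replace $W_m$ by $W_\infty$. The result is

$$|e_j^G(\theta)|\le C\eta+(m+2)\sum_{\psi\in\mathcal G}d_j^{\psi,m}(\theta)^{1/2},$$

with $C=C(k,L)$. Take $\eta=\delta/(4C)$. The assertion follows from (10) and Markov's inequality. □

We can now remove all global assumptions.

**Theorem 2** *Let $U\subset\mathbb R^k$ be open, and let $f_\theta$, $\theta\in U$, be any family of non-negative integrable functions. Then the family is jump differentiable at almost every point at which (1) holds.*

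*Proof* Assume first (8). By Theorem 1 and the Borel–Cantelli lemma, for almost every $\theta$ we have $e_j^\Phi(\theta)\to0$ for a countable dense set of test functions, and hence for all. By Lemma 3 we may also assume that $J_{\theta,j}$ converges weakly to some $J$. Then $I^\Phi_{2^{-j}}(\theta;\mathbf h)\to I^\Phi_J(\mathbf h)$ uniformly for $|h_i|\le1/4$. For general $\varepsilon$ and $|h_i|\le T$, use (3) with $4T\varepsilon\le2^{-j}<8T\varepsilon$.

For the general case we follow the usual proof of Stepanov's theorem. Let $E_m$ be the set of $\theta$ such that $\theta+B/m\subset U$ and $\|f_\vartheta-f_\theta\|_1\le m|\vartheta-\theta|$ for all $\vartheta\in\theta+B/m$. These sets are closed, and they cover the points satisfying (1). Let $E$ be a non-empty intersection of $E_m$ with a closed cube of diameter less than $1/m$.

On $E$ the family is Lipschitz. Whitney's construction extends it to a Lipschitz map $\tilde f:\mathbb R^k\to L^1$ (see Johnson et al., 1986). The values of $\tilde f$ are convex combinations of values of $f$, so they are non-negative.

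Almost every $\theta\in E$ is a density point of $E$ at which $\tilde f$ is jump differentiable. There $\operatorname{dist}(\theta+h,E)=o(|h|)$. Comparison with a nearest point of $E$ gives

$$\|f_{\theta+h}-\tilde f_{\theta+h}\|_1=o(|h|).$$

The convergence therefore passes from $\tilde f$ to $f$ for Lipschitz test functions. By (1) and density it holds for all test functions. Countably many sets $E$ suffice. □

We now return to sets. On the cylinder $\Sigma=\mathbb R\times S^{k-1}$, let $C_h=\{(t,u):t<\langle u,h\rangle\}$ and $\Sigma_T=[-T,T]\times S^{k-1}$.

**Corollary 1** (Rademacher's theorem for sets) *Let $K_\theta$, $\theta\in U$, be arbitrary Borel subsets of a bounded window $\mathcal X\subset\mathbb R^d$. For almost every $\theta$ with*

$$\mu_d(K_{\theta+h}\triangle K_\theta)=O(|h|) \tag{13}$$

*there is a unique finite measure $S=S_\theta$ on $S^{k-1}$ with the following property. Put $\nu=\mu_1\otimes S$. Then, for all $r$ and all non-empty $P\subsetneq\{0,\dots,r\}$,*

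$$\frac1\varepsilon\,\mu_d\Big(\bigcap_{i\in P}K_{\theta+\varepsilon h_i}\setminus\bigcup_{i\notin P}K_{\theta+\varepsilon h_i}\Big)\to\nu\Big(\bigcap_{i\in P}C_{h_i}\setminus\bigcup_{i\notin P}C_{h_i}\Big), \tag{14}$$

*locally uniformly in $\mathbf h$. At such a point there are Borel sets $\mathcal X_\varepsilon\subset\mathcal X$ and measurable maps $\tau_\varepsilon:\mathcal X_\varepsilon\to\Sigma$ such that*

*(i) the image of $\mu_d/\varepsilon$ under $\tau_\varepsilon$ converges to $\nu$ in total variation on every $\Sigma_T$;*

*(ii) uniformly for bounded $h$, the sets $K_{\theta+\varepsilon h}$ and $(K_\theta\setminus\mathcal X_\varepsilon)\cup\tau_\varepsilon^{-1}(C_h)$ differ by volume $o(\varepsilon)$.*

*Proof* Apply Theorem 2 to the indicator functions. The test function $y_0y_1(y_0-y_1)^2/(y_0+y_1)^3$ vanishes on $\{0,1\}^2$ and is positive at $(b,b+1)$ for $b>0$. Hence $J$ is concentrated on $b=0$, and we write $J=S\otimes\delta_0$. The non-constant vectors in $\{0,1\}^{r+1}$ lie on distinct rays, so a test function can take arbitrary values at them. This gives (14).

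Take $h_0=0$ and sum (14) over the sets $P$ not containing $0$. The limit is $\int\max_i\langle u,h_i\rangle\,S(\mathrm du)$. These integrals determine $S$, because differences of support functions of polytopes containing the origin are dense in $C(S^{k-1})$.

Now let $h_0=0,h_1,\dots$ be dense in $\mathbb R^k$. Let $r=r(\varepsilon)\to\infty$ so slowly that the sum over $P$ of the errors in (14) tends to $0$. Call $P$ active if both cells in (14) have positive measure, and let $\mathcal X_\varepsilon$ be the union of the active cells on the left. Since $\mu_d$ has no atoms, each of these cells can be mapped into its partner so that the normalized measures correspond. This defines $\tau_\varepsilon$.

The cells on the right eventually cover $\Sigma_T$, which proves (i). For each fixed $h_i$, assertion (ii) holds by construction, since the inactive cells have total volume $o(\varepsilon)$. It extends uniformly to bounded $h$ by (i) and by (14) with $r=1$. □

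Let the true set be $K_{\theta+h/n}$. By (i) and (ii), the image of $\Psi_n$ under $\tau_{1/n}$ converges in total variation on every $\Sigma_T$. The limit is a Poisson process with intensity measure $c_-\nu$ on $C_h$ and $c_+\nu$ elsewhere. This is the type of convergence obtained by Khmaladze and Weil (2008, Corollary 1) for convex bodies.

For the translates of a convex body, $S$ is its surface area measure, by the dilation formula of Kiderlen and Rataj (2018). Conversely, if $\mu_d(K_\theta)$ is constant, then (14) gives $\int u\,S(\mathrm du)=0$. Suppose that $k\ge2$ and that $S$ is not concentrated on a great subsphere. By Minkowski's existence theorem (Schneider, 1993), $S$ is then the surface area measure of a convex body in $\mathbb R^k$, unique up to translation. The family $K_\theta$ thus has the same local limit as the translates of this body.

## 4 Limit experiments

Let $P_{n,\theta}$ be the law of the Poisson process with intensity $nf_\theta$, or of a sample of size $n$ from the density $f_\theta$. Let $Q_h$ be the law of the Poisson process with intensity measure (2). Under $Q_0$, the density of the absolutely continuous part of $Q_h$ is

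$$Z(h)=\exp\Big(-\int\langle u,h\rangle\,\mathrm dJ\Big)\prod_{(t,u,b)}\frac{b+\mathbf 1\{t<\langle u,h\rangle\}}{b+\mathbf 1\{t<0\}}. \tag{15}$$

The product runs over the points of the process. It converges because the two intensities differ by an integrable function. We compare the experiments

$$\mathcal E^T_{n,\theta}=(P_{n,\theta+h/n})_{|h|\le T},\qquad\mathcal P^T_J=(Q_h)_{|h|\le T}$$

in Le Cam's distance $\Delta$.

We need the following standard facts (Le Cam, 1986; Torgersen, 1991). For a fixed finite parameter set, the equivalence classes of experiments form a compact space under $\Delta$. Convergence in this space implies convergence in law of the likelihood ratios. It is equivalent to convergence of the Hellinger transforms $\int\prod_i\mathrm dP_i^{\gamma_i}$ of all subfamilies, where $\gamma_i>0$ and $\sum\gamma_i=1$.

The function

$$\Phi_\gamma(y)=\sum_i\gamma_iy_i-\prod_iy_i^{\gamma_i}$$

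vanishes to second order on the diagonal, so it is a test function. For Poisson processes with intensities $\lambda_i$, the Hellinger transform is $\exp(-\int\Phi_\gamma(\lambda_0,\dots,\lambda_r))$. This is a direct computation for finite intensity measures, and the $\sigma$-finite case follows by taking countable products. The transforms in the Poisson model, the i.i.d. model and the limit model are therefore

$$\exp\big(-I^{\Phi_\gamma}_{1/n}\big),\qquad\big(1-I^{\Phi_\gamma}_{1/n}/n\big)^n,\qquad\exp\big(-I^{\Phi_\gamma}_J\big). \tag{16}$$

With $H(\theta,\vartheta)=\|\sqrt{f_\theta}-\sqrt{f_\vartheta}\|_2$, the case $\gamma=(\frac12,\frac12)$ gives

$$\|P_{n,\theta}-P_{n,\vartheta}\|_1\le2\sqrt n\,H(\theta,\vartheta),\qquad\|Q_h-Q_{\tilde h}\|_1\le2\big(J(M)|h-\tilde h|\big)^{1/2}. \tag{17}$$

**Theorem 3** *The following holds in the Poisson model and in the i.i.d. model.*

*(i) For any family $f_\theta$, $\theta\in U$, and almost every $\theta$ satisfying (1), there is a finite measure $J_\theta$ such that $\Delta(\mathcal E^T_{n,\theta},\mathcal P^T_{J_\theta})\to0$ for every $T$.*

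*(ii) For $T,\delta>0$ there is a finite $N=N(k,L,T,\delta)$ such that, for all families satisfying (8) and all unit cubes $Q$,*

$$\sum_{n\ge1}\frac1n\,\mu_k\Big\{\theta\in Q:\inf_J\Delta(\mathcal E^T_{n,\theta},\mathcal P^T_J)>\delta\Big\}\le N.$$

*Proof* (i) Let the family be jump differentiable at $\theta$, as in Theorem 2. By (16), the experiments converge on finite parameter sets. Moreover,

$$nH^2(\theta+h/n,\theta+\tilde h/n)\le J(M)|h-\tilde h|+o(1)$$

uniformly for $|h|,|\tilde h|\le T$. By (17), restriction to a sufficiently fine finite net changes $\Delta$ by arbitrarily little for large $n$.

(ii) We have $H^2(\theta,\vartheta)\le L|\theta-\vartheta|$, and the measures $J_{\theta,j}$ have bounded mass. So one finite net, depending only on $k,L,T,\delta$, changes $\Delta(\mathcal E^T_{n,\theta},\mathcal P^T_{J_{\theta,j}})$ by at most $\delta/2$. By compactness there are finitely many Hellinger transforms and an $\eta>0$ with the following property: two experiments on this net are within $\delta/2$ whenever these transforms differ by at most $\eta$.

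Choose $j=j(n)$ with $4T/n\le2^{-j}<8T/n$. By (3) and (16), the transforms of $\mathcal E^T_{n,\theta}$ and $\mathcal P^T_{J_{\theta,j}}$ differ by at most $8Te_j^{\Phi_\gamma}(\theta)+C/n$. For $n\ge n_0(k,L,T,\delta)$, the set in the assertion is therefore contained in the union of finitely many sets $\{e_j^{\Phi_\gamma}>\eta/(16T)\}$. The sum of $1/n$ over the $n$ with a given value of $j(n)$ is at most $2$. Now apply Theorem 1. □

For change-sets the hypothesis is also necessary.

**Corollary 2** *In the change-set problem let $c_+,c_->0$ be distinct, and let the Borel sets $K_\theta$ be arbitrary. For almost every $\theta$ the following are equivalent:*

*(i) $P_{n,\theta+h_n/n}$ is contiguous to $P_{n,\theta}$ for every bounded sequence $h_n$;*

*(ii) condition (13) holds;*

*(iii) for some finite $J$ and all $T$, $\Delta(\mathcal E^T_{n,\theta},\mathcal P^T_J)\to0$.*

*Proof* The second moment of $\mathrm dP_{n,\vartheta}/\mathrm dP_{n,\theta}$ is at most $\exp(Cn\mu_d(K_\vartheta\triangle K_\theta))$. So (ii) implies (i). By Theorem 3, it implies (iii) almost everywhere.

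If (ii) fails, there are $\vartheta_i\to\theta$ and integers $n_i\to\infty$ with

$$n_i|\vartheta_i-\theta|\to0,\qquad n_i\,\mu_d(K_{\vartheta_i}\triangle K_\theta)\to\infty.$$

By (16), $P_{n_i,\vartheta_i}$ and $P_{n_i,\theta}$ are asymptotically singular. This contradicts (i). It also contradicts (iii), because $\|Q_h-Q_0\|_1\to0$ as $h\to0$. □

For general densities, the order in (1) is sharp. Let $\omega(s)\to\infty$ as $s\downarrow0$. Choose decreasing powers $r_j$ of $1/4$ such that $r_{j+1}/r_j\to0$ and $\omega(s)\ge j$ for $s<r_j$. On $\{0,1,\dots\}\times[0,1)$ put

$$f_\theta(0,x)=\mathbf 1\{(x-\theta)\bmod1<\tfrac12\},\qquad f_\theta(j,x)=r_j\big(1+\tfrac12\sin2\pi(x-\theta/r_j)\big),\quad j\ge1.$$

Up to a constant factor these are probability densities, and

$$\|f_{\theta+h}-f_\theta\|_1\le C|h|\big(1+\#\{j:r_j>|h|\}\big)=O\big(|h|\,\omega(|h|)\big).$$

For small $h$ we have $H^2(\theta,\theta+h)=2|h|+\sum_jr_j\kappa(h/r_j)$, where $0\le\kappa(s)\le C\min(1,s^2)$ and $\kappa(\frac12)>0$. Thus $H^2$ is of exact order $|h|$, and $1/n$ is still the correct scale. However, $H^2/h\ge2+2\kappa(\frac12)$ at $h=r_j/2$, whereas $H^2/h\to2$ along $h=\sqrt{r_jr_{j+1}}$. Both sequences consist of reciprocals of integers. So the local experiments converge at no $\theta$.

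## 5 Regular components and Bayes estimators

In applications some coordinates, such as $c_+$ and $c_-$, enter smoothly. Let $\theta=(\theta',\theta'')$ range over a bounded open box $U\subset\mathbb R^k\times\mathbb R^l$, $l\ge0$. Assume that

$$\|f_{\theta',\theta''}-f_{\vartheta',\theta''}\|_1\le L|\theta'-\vartheta'|,\qquad\big\|\sqrt{f_{\theta',\theta''}}-\sqrt{f_{\theta',\vartheta''}}\big\|_2\le L|\theta''-\vartheta''|. \tag{18}$$

We write $D_nh=(h'/n,\,h''/\sqrt n)$ and $|h|_*=|h'|+|h''|^2$. Then $H^2(\theta,\vartheta)\le C|\theta-\vartheta|_*$.

**Theorem 4** *Assume (18). For almost every $\theta$ there are a finite measure $J$ and a non-negative definite matrix $F$ such that the experiments $(P_{n,\theta+D_nh})_{|h|\le T}$ converge in $\Delta$ to*

$$\big(Q_{h'}\otimes\mathcal N(Fh'',F)\big)_{|h|\le T}$$

*for every $T$.*

*Proof* For each $\theta''$, extend the family in $\theta'$ to $\mathbb R^k$ by continuity and projection onto the closed box. The quantities $e_j^\Phi$ and $J_{\theta,j}$ are continuous in $\theta$, so the set where their required convergence fails is Borel. By Sect. 3 and Fubini's theorem, the family is jump differentiable in $\theta'$ at almost every $\theta$.

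Put $s_\theta=\sqrt{f_\theta}$. By Rademacher's theorem for maps into a Hilbert space, the $L^2$-derivative $\dot s_\theta$ with respect to $\theta''$ exists almost everywhere. It vanishes where $s_\theta=0$, because all $s_\vartheta$ are non-negative. By the theorems of Egorov and Lusin, almost all of $U$ is covered by countably many compact sets $E$ on which $\dot s$ is continuous and the differentiability is uniform.

Almost every $\theta\in E$ is a point of jump differentiability at which $\theta'$ is a density point of the section of $E$ at $\theta''$. Fix such a $\theta$, and write $s=s_\theta$ and $\dot s=\dot s_\theta$. Given $h$, choose $h_n'\to h'$ with $(\theta'+h_n'/n,\theta'')\in E$. By (18), replacing $h'$ by $h_n'$ changes the square roots by $o(n^{-1/2})$ in $L^2$. For fixed $h_0,\dots,h_r$ we thus have, in $L^2$,

$$s_{\theta+D_nh_i}=s+n^{-1/2}(v_{n,i}+w_i)+o(n^{-1/2}),$$

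where $v_{n,i}=\sqrt n\,(s_{\theta'+h_i'/n,\theta''}-s)$ and $w_i=\langle\dot s,h_i''\rangle$.

The two perturbations have asymptotically disjoint supports. Indeed, let $v_n=\max_i|v_{n,i}|$. By (18), $\int v_n^2\le C$ and $\int v_ns\le Cn^{-1/2}$. For $A_n=\{v_n<n^{1/4}s\}$ this gives

$$\int_{A_n}v_n^2\,\mathrm d\mu\le Cn^{-1/4},\qquad\int_{A_n^c}s^2\,\mathrm d\mu\le Cn^{-1/2}.$$

Since $\dot s=0$ where $s=0$, the second bound implies $\int_{A_n^c}|\dot s|^2\,\mathrm d\mu\to0$.

For $y_0,\dots,y_r\in L^2$, let $\Gamma_n(y)$ be the Hellinger transform of the Poisson processes with intensities $n(s+n^{-1/2}y_i)^2$. By Hölder's inequality, replacing $P_i$ by $\tilde P_i$ changes a Hellinger transform by at most $\|P_i-\tilde P_i\|_1^{\gamma_i}$. By (17), a change of $o(1)$ in $L^2$ therefore changes $\Gamma_n$ by $o(1)$. Independence on disjoint sets now gives

$$\Gamma_n\big((v_{n,i}+w_i)_i\big)=\Gamma_n\big((v_{n,i}\mathbf 1_{A_n^c}+w_i\mathbf 1_{A_n})_i\big)+o(1)=\Gamma_n\big((v_{n,i})_i\big)\,\Gamma_n\big((w_i)_i\big)+o(1).$$

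The first factor tends to the transform of $(Q_{h_i'})$. For the second we use Taylor's formula, the bound $\Phi_\gamma(y_0^2,\dots,y_r^2)\le C(\operatorname{osc}y)^2$ and dominated convergence. The limit is

$$\exp\Big(-2\int\sum_i\gamma_i\big(w_i-\textstyle\sum_j\gamma_jw_j\big)^2\,\mathrm d\mu\Big).$$

This is the transform of the Gaussian shift with $F=4\int\dot s\dot s^{\mathsf T}\mathrm d\mu$. The i.i.d. case and the passage to $|h|\le T$ follow from (16) and (17), as in Theorem 3. □

Let $Z$ now denote the likelihood ratio process of this limit under $h=0$. It is the product of (15) and an independent Gaussian likelihood ratio. Let $U_0$ be the Borel set of those $\theta$ for which

$$H^2(\theta,\vartheta)\ge c\,|\vartheta-\theta|_*\quad\text{for all }\vartheta\in U \tag{19}$$

with some $c=c(\theta)>0$.

At a point where Theorem 4 applies, $nH^2(\theta,\theta+D_nh)$ converges locally uniformly. There (19) amounts to two conditions: the limit experiment distinguishes every $h\neq0$ from $0$, and $H(\theta,\cdot)$ is bounded away from zero outside each neighbourhood of $\theta$.

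**Theorem 5** *Assume (18). Let $\pi$ be a bounded prior density on $U$, and let $\tilde\theta_n$ be the posterior mean. For almost every $\theta\in U_0$ with $\pi(\theta)>0$, the following holds under $P_{n,\theta}$.*

*(i) The posterior density of $D_n^{-1}(\vartheta-\theta)$ converges in distribution in $L^1$ to $Z/\int Z$. Moreover,*

$$D_n^{-1}(\tilde\theta_n-\theta)\xrightarrow{d}\zeta=\frac{\int hZ(h)\,\mathrm dh}{\int Z(h)\,\mathrm dh},$$

*and all moments converge.*

*(ii) For each coordinate $i$, the posterior probability of $\{\vartheta_i\le\theta_i\}$ is asymptotically uniform on $[0,1]$. Intervals between posterior quantiles thus have asymptotically exact coverage.*

*Furthermore, for any estimators $\hat\theta_n$ and any $e\in\mathbb R^{k+l}$,*

$$\limsup_{n\to\infty}\mathbb E_\theta\big\langle e,D_n^{-1}(\hat\theta_n-\theta)\big\rangle^2\ge\mathbb E\langle e,\zeta\rangle^2\quad\text{for almost every }\theta\in U_0. \tag{20}$$

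*Proof* For (i) we follow the scheme of Ibragimov and Has'minskii (1981, Chap. I). Lebesgue measure is doubling for the metric $|\cdot|_*^{1/2}$. We may therefore assume that $\theta$ is a Lebesgue point of $\pi$ for this metric, and that Theorem 4 applies at $\theta$. Constants may depend on $\theta$ and $\pi$.

Let $Z_n(h)$ be the likelihood ratio of $\theta+D_nh$ to $\theta$, and let $\pi_n(h)=\pi(\theta+D_nh)$. Both are set to zero outside $U_n=D_n^{-1}(U-\theta)$. By (16)–(19), for $h,\tilde h\in U_n$,

$$\mathbb E|Z_n(h)-Z_n(\tilde h)|\le C|h-\tilde h|_*^{1/2},\qquad\mathbb EZ_n(h)^{1/2}\le\mathrm e^{-c|h|_*}. \tag{21}$$

By Fatou's lemma, $Z$ satisfies the same bounds.

Let $Q$ be a unit cube at distance $x$ from the origin. Divide $Q\cap U_n$ into at most $m^{k+l}$ boxes with sides at most $1/m$, and replace $Z_n$ on each box by its value at one point. Then (21) and the subadditivity of the square root give

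$$\mathbb E\Big(\int_QZ_n\Big)^{1/2}\le Cm^{(k+l)/2}\mathrm e^{-cx}+Cm^{-1/4}.$$

Take $m=\lceil\mathrm e^{cx/(k+l)}\rceil$ and sum over cubes. With a smaller $c$ we obtain

$$\mathbb E\Big(\int_{|h|>x}(1+|h|)Z_n(h)\,\mathrm dh\Big)^{1/2}\le C\mathrm e^{-cx}, \tag{22}$$

and likewise for $Z$.

On bounded sets, $\pi_n\to\pi(\theta)$ in $L^1$, and $\mathbb EZ_n\le1$. There (21) allows us to approximate $Z_n$ in mean by step functions, uniformly in $n$, and their values converge in law by Theorem 4. Together with (22), this shows that

$$Z_n\pi_n\xrightarrow{d}\pi(\theta)Z\quad\text{in }L^1\big((1+|h|)\,\mathrm dh\big).$$

For $s\le1$, the integral of $\pi_n$ over $\{|h|_*\le s\}$ is at least $cs^{k+l/2}$. On the part of this set in $U_n$ we have $\mathbb E|Z_n-1|\le Cs^{1/2}$. Markov's inequality gives

$$\mathbb P\Big\{\int Z_n\pi_n<y\Big\}\le Cy^{1/(2k+l)},\qquad y>0. \tag{23}$$

Hence $\int Z>0$ almost surely, and both convergences in distribution in (i) follow.

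By (22), (23) and the inequality $\min(1,z)\le\sqrt z$, the expected posterior mass of $\{|h|>x\}$ is at most

$$Cy^{1/(2k+l)}+Cy^{-1/2}\mathrm e^{-cx}.$$

With $y=\mathrm e^{-cx}$ this decays exponentially, uniformly in $n$. By Jensen's inequality all moments of $D_n^{-1}(\tilde\theta_n-\theta)$ are bounded, so they converge.

For (ii), the posterior probability converges in law to $p_\theta=\int_{h_i\le0}Z/\int Z$, whose distribution does not depend on the prior. Take the uniform prior on a Borel set $A\subset U_0$ of positive measure. If $\theta$ is drawn from this prior, the posterior probability is exactly uniform for every $n$. Thus, for continuous $\chi$,

$$\int_A\mathbb E\chi(p_\theta)\,\mathrm d\theta=\mu_{k+l}(A)\int_0^1\chi(y)\,\mathrm dy.$$

Since $A$ is arbitrary and countably many $\chi$ suffice, $p_\theta$ is uniform for almost every $\theta\in U_0$.

For (20) we use Le Cam's argument against superefficiency. If (20) fails, there are $\eta>0$, $n_0$ and a set $A\subset U_0$ of positive measure on which the risk of $\hat\theta_n$ is at most $\mathbb E\langle e,\zeta\rangle^2-\eta$ for all $n\ge n_0$. We may assume that $\mathbb E\langle e,\zeta\rangle^2$ is bounded on $A$. The posterior mean for the uniform prior on $A$ has no larger average risk over $A$. This contradicts (i) and Fatou's lemma. □

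**Corollary 3** (Limit law for the error of the estimated change-set) *Let $c_+,c_-\ge0$ be known and distinct. Suppose that the Borel sets $K_\theta\subset\mathcal X$ satisfy*

$$L^{-1}|\theta-\vartheta|\le\mu_d(K_\theta\triangle K_\vartheta)\le L|\theta-\vartheta|$$

*on a bounded open box $U\subset\mathbb R^k$. Then, for a bounded prior density $\pi$ and almost every $\theta$ with $\pi(\theta)>0$,*

$$n\,\mu_d(K_{\tilde\theta_n}\triangle K_\theta)\xrightarrow{d}\int_{S^{k-1}}|\langle u,\zeta\rangle|\,S_\theta(\mathrm du).$$

*Proof* Here $l=0$ and $H^2(\theta,\vartheta)=(\sqrt{c_-}-\sqrt{c_+})^2\mu_d(K_\theta\triangle K_\vartheta)$, so $U_0=U$. By (14), $n\mu_d(K_{\theta+h/n}\triangle K_\theta)$ converges to $\int|\langle u,h\rangle|\,S_\theta(\mathrm du)$, locally uniformly in $h$. Substitute $h=n(\tilde\theta_n-\theta)$ and apply Theorem 5. □

The posterior mean cannot be replaced here by an arbitrary maximum likelihood estimator. Let $\mathcal X=[0,1)^d$, $d\ge2$, with addition modulo $1$. Let $K$ be a union of open balls with dense centres and radii $r_i$, where $r_1=1/8$ and $\sum_{i\ge2}r_i^{d-1}$ is small.

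The family $K_\theta=K+\theta$ is Lipschitz. By translation invariance, (14) holds everywhere with one measure $S$. If $\int|\langle u,h\rangle|\,S(\mathrm du)$ vanished for some $h\ne0$, the triangle inequality would make $K$ invariant, up to null sets, under all translations along $h$. This is impossible, since the first ball carries most of the volume. So Corollary 3 applies on a small box $U$.

Now let $c_->c_+$. The likelihood is maximal whenever $K_\theta$ contains all observed points. Since $K$ is open and dense, this happens for a dense open set of parameters. Thus, for every $n$, maximizers of the likelihood lie arbitrarily close to every point of $U$, while the posterior mean converges at rate $1/n$.
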